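\documentclass[onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}

\begin{document}

\title{A Counting Proof That the CIMA Protocol Achieves Full Throughput and Linear Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ users that share a slotted collision channel. Their queues start empty and receive independent Bernoulli arrivals of total rate $\rho<1$. Ouyang and Teneketzis introduced the Common Information-Based Multiple Access (CIMA) protocol for this system. Their main theorems state that CIMA keeps the queues stable and that its average delay is at most $2N/(1-\rho)$.

We give a short proof of both theorems with the following features:
(i) it rests on one deterministic fact, that a packet waits through at most $N-1$ idle slots;
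(ii) it needs neither the conditional distributions of the queues nor Markov chain theory;
(iii) it halves the delay bound to $N/(1-\rho)$.
\end{abstract}

\section{Introduction}

Users of a collision channel cannot see one another's queues. A protocol that avoids collisions by giving each slot to a single user will therefore sometimes choose a user with nothing to send. These idle slots are all that separates the system from a single-server queue, so the analysis of such a protocol comes down to controlling them.

The CIMA protocol of Ouyang and Teneketzis \cite{OT} gives each slot to the user whose queue could be the longest, as far as the channel feedback can tell. For $N$ initially empty queues with independent Bernoulli arrivals of total rate $\rho<1$, Theorems 1 and 2 of \cite{OT} state that the queues are stable and that the average delay is at most $2N/(1-\rho)$.

In this paper we derive both results by counting the idle slots that a single packet waits through. The count is read off from the definition of the protocol. Stability then follows from the law of large numbers, and the delay bound from squaring the recursion for the total queue length.

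\subsection*{Related Work}

The only earlier analysis of CIMA that we know of is that of its authors \cite{OT}. It shows that the queues are conditionally independent given the feedback, computes their conditional distributions, and extracts a recursion for the common upper bounds (Lemmas 1 and 2 there). Stability is obtained by applying a Foster--Lyapunov theorem to a $2N$-dimensional Markov chain. The delay bound comes from a separate argument with random epochs, based on the fact that a backlog of $q$ packets forces $q$ successes within $q+N$ slots (Lemma 4 there). Our Lemma~\ref{lm:idle} is a per-packet form of that fact. The idea that a user found empty is not selected again until the old packets have left is already in its proof, where it is derived from the recursion.

Related protocols have been studied in other models. Anantharamu, Chlebus, Kowalski and Rokicki \cite{ACKR} bound the latency of round-robin protocols under adversarial arrivals by counting the silent rounds in a phase. Mohan, Chattopadhyay, Vatsa and Kumar \cite{MCVK} analyze exhaustive polling with partial queue information.

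The two probabilistic steps that we use are classical. Comparing a queue with the maximum of a time-reversed random walk is the method of Loynes \cite{Loynes}, and squaring a queue recursion is that of Kingman \cite{Kingman}. The role of the backlog present while the server is not serving is familiar from the work decomposition of Boxma and Groenendijk \cite{BG}.

\subsection*{Contributions of the Paper}

We prove the bound on idle slots directly, by comparing two arrival patterns that produce the same feedback. We then show that this one bound gives both throughput optimality and a delay of at most $N/(1-\rho)$. The model, the protocol and the performance criteria are those of \cite{OT}. The only outside result in the proofs is the strong law of large numbers.

\subsection*{Organization}

Section~\ref{sec:model} recalls the model and Section~\ref{sec:CIMA} the protocol. The two theorems are proved in Section~\ref{sec:analysis}, and Section~\ref{sec:conclusion} concludes. The Appendix contains the proof of the one lemma.

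\subsection*{Notation}

Superscripts refer to users and subscripts to slots. We write $F_{0:t-1}$ for $(F_0,\dots,F_{t-1})$, and $\PP^\lambda$ when the dependence on the arrival rates $\lambda$ matters. Empty sums are zero.

\section{System Model and Objective}\label{sec:model}

\subsection{System Model}

User $n\in\{1,\dots,N\}$ holds $Q^n_t$ packets at the start of slot $t=0,1,\dots$, with $Q^n_0=0$. In each slot it may transmit one packet, which leaves the system if no other user transmits. All users then observe the feedback $F_t$, equal to $0$, $1$ or $e$ according as zero, one or several packets were sent. Finally, $A^n_t\in\{0,1\}$ packets join queue $n$. The variables $A^n_t$ are independent, with $\PP(A^n_t=1)=\lambda^n$. The users do not know $\lambda=(\lambda^1,\dots,\lambda^N)$. We denote the totals by
\begin{align*}
Q_t:=\sum_{n=1}^N Q^n_t,\qquad A_t:=\sum_{n=1}^N A^n_t,\qquad \rho:=\sum_{n=1}^N\lambda^n .
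\end{align*}

\subsection{Stability and Throughput Optimality}

Queue $n$ is \emph{stable} if for each $\epsilon>0$ there is a finite $x$ with $\PP(Q^n_t>x)<\epsilon$ for all $t$. A protocol is \emph{throughput optimal} if all queues are stable whenever $\lambda$ belongs to $\Lambda:=\{\lambda:\rho<1\}$.

\subsection{Queueing Delay}

For $\rho>0$, the \emph{queueing delay} is defined, in accordance with Little's law, as $Q_{avg}/\rho$, where
\begin{align*}
Q_{avg}:=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E[Q_t].
\end{align*}

\subsection{Objective}

We want to show that the protocol below is throughput optimal, and to bound its queueing delay.

\section{The Common Information-Based Multiple Access (CIMA) Protocol}\label{sec:CIMA}

\subsection{Preliminaries}

Suppose that the protocol has been specified for the slots before $t$, and that the feedback so far is $f_{0:t-1}$. The \emph{common upper bound} on queue $n$ is defined in \cite{OT} by
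\begin{align*}
B^n_t:=\max\{q:\PP^\lambda(Q^n_t=q\mid F_{0:t-1}=f_{0:t-1})>0\text{ for some }\lambda\in\Lambda\}.
\end{align*}
An \emph{arrival pattern} is an assignment of values $0$ or $1$ to the arrivals. When all rates equal $1/(2N)$, every pattern on the first $t$ slots has positive probability. The definition therefore says that
\begin{align}
B^n_t=\text{the largest value of $Q^n_t$ over all arrival patterns that produce $f_{0:t-1}$.}
\label{eq:B}
\end{align}

\subsection{The CIMA Protocol}

In slot $t$, CIMA \emph{selects} the user with the largest $B^n_t$, breaking ties in favor of the smallest index. The selected user transmits if it has a packet, and the other users stay silent.

The selection depends only on the past feedback, and there are no collisions. Hence $F_t\in\{0,1\}$ and
\begin{align}
Q_{t+1}=Q_t+A_t-F_t .
\label{eq:dyn}
\end{align}
We call slot $t$ \emph{idle} if $F_t=0$, that is, if the selected user's queue is empty.

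\section{Performance Analysis of the CIMA Protocol}\label{sec:analysis}

We count idle slots in Section~\ref{sub:prelim}. We apply the count to throughput in Section~\ref{sub:throughput} and to delay in Section~\ref{sub:delay}.

\subsection{Preliminary Results}\label{sub:prelim}

The order in which a user sends its packets affects neither the queue lengths nor the feedback, so we let every queue be first-in first-out. A packet is \emph{present} in a slot if it is in a queue at the start of that slot.

\begin{lemma}\label{lm:idle}
Under CIMA, for every arrival pattern, each packet is present in at most $N-1$ idle slots.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

Let $0\le s\le t$, and count the pairs formed by an idle slot among $s,\dots,t-1$ and a packet present in it. Such a packet either is present in slot $s$ or arrives during these slots. Lemma~\ref{lm:idle} thus gives
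\begin{align}
\sum_{\tau=s}^{t-1}Q_\tau(1-F_\tau)\le (N-1)\Big(Q_s+\sum_{\tau=s}^{t-1}A_\tau\Big).
\label{eq:count}
\end{align}

\subsection{Throughput Optimality}\label{sub:throughput}

\begin{theorem}\label{thm:throughput}
For every $\lambda\in\Lambda$, all queues are stable under CIMA.
\end{theorem}

The reason is that, by \eqref{eq:count}, idle slots are rare while the backlog is large.

\begin{proof}[Proof of Theorem~\ref{thm:throughput}]
Choose $K\ge1$ so large that $\gamma:=1+(N-1)/K$ satisfies $\gamma\rho<1$. Fix $t$, and let $s\in\{0,\dots,t\}$ be the smallest index such that $Q_\tau\ge K$ whenever $s\le\tau<t$. Either $s=0$ or $Q_{s-1}<K$, so $Q_s\le K+N$.

By \eqref{eq:count}, at most $(\gamma-1)(Q_s+\sum_{\tau=s}^{t-1}A_\tau)$ of the slots $s,\dots,t-1$ are idle. A packet leaves in each of the others, so
\begin{align}
Q_t\le\gamma\Big(Q_s+\sum_{\tau=s}^{t-1}A_\tau\Big)-(t-s)
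\le\gamma(K+N)+\max_{0\le j\le t}\sum_{\tau=t-j}^{t-1}(\gamma A_\tau-1).
\label{eq:walk}
\end{align}
Reversing the order of the i.i.d.\ variables $A_0,\dots,A_{t-1}$ preserves the distribution of the maximum in \eqref{eq:walk}. After the reversal, that maximum is at most
\begin{align*}
Z:=\sup_{j\ge0}\sum_{\tau=0}^{j-1}(\gamma A_\tau-1).
\end{align*}
The summands have mean $\gamma\rho-1<0$, so $Z$ is almost surely finite by the strong law of large numbers. For every $n$ and $t$,
\begin{align*}
\PP\big(Q^n_t>\gamma(K+N)+x\big)\le\PP(Z>x).
\end{align*}
The right side does not depend on $t$ and tends to $0$ as $x\to\infty$.
\end{proof}

\subsection{Delay Performance}\label{sub:delay}

\begin{theorem}\label{thm:delay}
Under CIMA, for every $\lambda\in\Lambda$ and every $T\ge1$,
\begin{align}
\frac1T\sum_{t=0}^{T-1}\E[Q_t]\le\frac{\rho N}{1-\rho}.
\label{eq:delay}
\end{align}
In particular, if $0<\rho<1$, the queueing delay satisfies $Q_{avg}/\rho\le N/(1-\rho)$.
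\end{theorem}

This is half the bound of \cite[Theorem 2]{OT}. To prove it we square \eqref{eq:dyn}; the cross term then contains exactly the sum in \eqref{eq:count}.

\begin{proof}[Proof of Theorem~\ref{thm:delay}]
All expectations below are finite because $Q_t\le Nt$. The variable $A_t$ is independent of $(Q_t,F_t)$, has mean $\rho$, and has variance at most $\rho$. Hence
\begin{align*}
\E[Q_{t+1}^2]-\E[Q_t^2]&=-2(1-\rho)\E[Q_t]+2\E[Q_t(1-F_t)]+\E[(A_t-F_t)^2],\\
\E[(A_t-F_t)^2]&=\E[A_t^2]+(1-2\rho)\E[F_t]\le\rho+\rho^2+(1-\rho)\E[F_t].
\end{align*}
We sum over $t=0,\dots,T-1$. Inequality \eqref{eq:count} with $s=0$ gives $\sum_t\E[Q_t(1-F_t)]\le(N-1)\rho T$. Departures cannot outnumber arrivals, so $\sum_t\E[F_t]\le\rho T$. Since $Q_0=0$ and $Q_T^2\ge0$, we obtain
\begin{align*}
2(1-\rho)\sum_{t=0}^{T-1}\E[Q_t]\le2(N-1)\rho T+(\rho+\rho^2)T+(1-\rho)\rho T=2N\rho T,
\end{align*}
which is \eqref{eq:delay}.
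\end{proof}

\begin{remark}
The proofs do not use the recursion with which \cite[Algorithm 1]{OT} computes the bounds. To confirm that this algorithm is the protocol analyzed here, observe by induction that the queue vectors compatible with the feedback form the box $\prod_n\{0,\dots,B^n_t\}$. Indeed, let $v$ be the selected user. The feedback and the transmission change only the factor of index $v$, to $\{0,\dots,B^v_t-1\}$ if $F_t=1$ and to $\{0\}$ if $F_t=0$. The arrivals then raise the upper end of every factor by one. So $B^n_{t+1}=B^n_t+1$ for $n\ne v$, while $B^v_{t+1}$ equals $B^v_t$ after a success and $1$ after an idle slot. This is the recursion of \cite{OT}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under CIMA, each other user can waste at most one slot while a given packet waits. Summing over packets gives inequality \eqref{eq:count}. For initially empty queues and independent Bernoulli arrivals of total rate $\rho<1$, that inequality yields both stability and a queueing delay of at most $N/(1-\rho)$.

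\appendix

\begin{proof}[Proof of Lemma~\ref{lm:idle}]
Let $p$ be a packet of user $m$. While $p$ is present, selecting $m$ cannot produce an idle slot. It suffices to show that each user $n\ne m$ produces at most one. Suppose that $n$ is selected in an idle slot $s$, and that $p$ is present both in slot $s$ and in a later slot $t$. We claim that
\begin{align}
B^n_t\le t-s<B^m_t,
\label{eq:key}
\end{align}
so that $n$ is not selected in slot $t$.

Every arrival pattern that produces the same feedback $F_{0:t-1}$ also selects $n$ in slot $s$ and finds its queue empty. That queue receives at most $t-s$ packets before slot $t$. By \eqref{eq:B}, this proves the first inequality in \eqref{eq:key}.

For the second, change the arrival pattern by setting $A^m_\tau=1$ for all $s\le\tau<t$. The extra packets line up behind $p$, and they leave $F_{0:t-1}$ unchanged. To see this, suppose that at the start of a slot $\tau$, $s\le\tau<t$, the two runs have the same past feedback and differ only in the packets behind $p$; this holds for $\tau=s$. Both runs then select the same user. Since queue $m$ contains $p$, that user sends the same packet in both runs, or nothing in both. The packet sent is not $p$, which is still present in slot $t$ of the original run. So the same situation holds at $\tau+1$. In the changed run, queue $m$ contains $p$ and at least $t-s$ later packets at the start of slot $t$. By \eqref{eq:B}, $B^m_t\ge t-s+1$.
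\end{proof}

\begin{thebibliography}{9}

\bibitem{OT}
Y.~Ouyang and D.~Teneketzis, ``A common information-based multiple access protocol achieving full throughput and linear delay,'' arXiv:1506.08417, 2015.

\bibitem{ACKR}
L.~Anantharamu, B.~S. Chlebus, D.~R. Kowalski, and M.~A. Rokicki, ``Packet latency of deterministic broadcasting in adversarial multiple access channels,'' arXiv:1701.00186, 2017.

\bibitem{MCVK}
A.~Mohan, A.~Chattopadhyay, S.~V. Vatsa, and A.~Kumar, ``A low-delay MAC for IoT applications: Decentralized optimal scheduling of queues without explicit state information sharing,'' arXiv:2105.11213, 2021.

\bibitem{Loynes}
R.~M. Loynes, ``The stability of a queue with non-independent inter-arrival and service times,'' \emph{Proceedings of the Cambridge Philosophical Society}, vol.~58, pp.~497--520, 1962.

\bibitem{Kingman}
J.~F.~C. Kingman, ``Some inequalities for the queue GI/G/1,'' \emph{Biometrika}, vol.~49, pp.~315--324, 1962.

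\bibitem{BG}
O.~J. Boxma and W.~P. Groenendijk, ``Waiting times in discrete-time cyclic-service systems,'' \emph{IEEE Transactions on Communications}, vol.~36, no.~2, pp.~164--170, 1988.

\end{thebibliography}

\end{document}
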